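# Tight trade-offs between radius and relabeling in label-consistent $k$-center

Claude

*Autonomous unpublished manuscript*

## Abstract

When a clustering is recomputed on data that have changed, it is often important that most points keep their labels. The *label-consistent $k$-center* problem of Gadekar, Gionis and Marette asks for a $k$-clustering of minimum radius that differs from a historical clustering on at most $b$ points. They gave a polynomial-time $3$-approximation and a lower bound of $2$, and left the gap open.

We close this gap and determine what can be gained by relaxing the budget. We prove that beating the factor $3$ is NP-hard. In contrast, we give a polynomial-time algorithm that achieves the factor $2$ with exactly $k$ centers and at most $2b$ relabelings. Under the Unique Games Conjecture, every factor below $3$ remains NP-hard with $(2-\epsilon)b$ relabelings, so the whole trade-off is determined.

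## 1 Introduction

A clustering that is already in use is costly to change. If clients have been assigned to service points, for example, then every reassignment disrupts a client. Yet the assignment has to be revised as the population evolves, and one would like to know how much quality a given amount of disruption can buy.

Gadekar, Gionis and Marette [GGM25] formalized this question as *label-consistent $k$-center*. The input contains a historical clustering and a budget $b$, and the goal is to minimize the radius while changing at most $b$ labels. Their main theorem is a polynomial-time $3$-approximation. They also obtain the factor $2$ in time $2^k\,\mathrm{poly}(n)$, and show that factors below $2$ are NP-hard however much the budget is exceeded.

In this paper we settle the range between $2$ and $3$. Call a $k$-clustering an *$(\alpha,\beta)$-solution* if it changes at most $\beta b$ labels and its radius is at most $\alpha r^*_b$, where $r^*_b$ is the optimal radius for budget $b$. Our contributions are the following.

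- We give a deterministic polynomial-time algorithm, MergeAndCarve, that computes a $(2,2)$-solution (Theorem 2). Without any violation of the budget, this improves the guarantee $3r^*_b$ of [GGM25] to $\min\{3r^*_b,\ 2r^*_{\lfloor b/2\rfloor}\}$ (Corollary 1).
- We prove that it is NP-hard to approximate the problem within any factor below $3$ (Theorem 1(i)). This answers the open question of [GGM25].
- Under the Unique Games Conjecture (UGC), we prove that computing an $(\alpha,\beta)$-solution is NP-hard whenever $\alpha<3$ and $\beta<2$ (Theorem 1(ii)). Hence $(3,1)$ and $(2,2)$ are the only Pareto-optimal polynomial-time guarantees (Corollary 2).

A recent preprint [Ope26] gives a proof of the UGC [Kho02]. We keep the conjecture as an explicit hypothesis to show where it is used. With that theorem, all our lower bounds need only $\mathbf P\ne\mathbf{NP}$.

## 2 Related work

For classical $k$-center the optimal factor is $2$ [Gon85, HS85]. We use the Carve procedure of Hochbaum and Shmoys [HS85] as a subroutine.

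**Label-consistent clustering.** The closest work is [GGM25]. From it we take the weights of historical centers, the final assignment rule, and the plan of fixing some centers and carving the remaining points. Their exponential-time algorithm guesses the fixed centers, whereas we construct them from a linear program. Chakraborty et al. [CFH+25] give a $6$-approximation for a variant in which new points are labeled freely. Gadekar et al. [GGMN26] study a model in which centers may move, and they list $3$ as the best known factor for the present problem. We know of no earlier polynomial-time factor below $3$ with $O(b)$ relabelings. The consistent clustering of Lattanzi and Vassilvitskii [LV17] is a different notion, which counts changes of centers.

**Center problems with side constraints.** For $k$-center with costs, Chuzhoy et al. [CGH+05] proved hardness of factors below $3$ by layering gap instances of covering problems. Our proof of Theorem 1(i) adapts that idea. Thejaswi [The26] obtains the same threshold for fair $k$-center.

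**Hardness of covering.** Our reductions start from the hypergraph vertex cover instances of Dinur et al. [DGKR05] and of Bansal and Khot [BK10]. We also need a bounded-degree version of the hardness of independent set in almost bipartite graphs [BK09]. We derive it from [KR08, DMR09] by known techniques.

## 3 Label-consistent $k$-center

In this section we recall the problem and state our lower bounds.

**Clustering.** Let $(X,d)$ be a metric space with $n$ points. Write $d(x,Y)=\min_{y\in Y}d(x,y)$, with $d(x,\emptyset)=\infty$. A *$k$-clustering* $\mathcal C=(C,\ell_C)$ consists of $k$ centers $C\subseteq X$ and a labeling $\ell_C:X\to C$. Its *cost* is $\max_x d(x,\ell_C(x))$. For two clusterings, $\Delta(\mathcal C,\mathcal C')$ is the number of points that they label differently.

**Definition 1 (Label-consistent $k$-center [GGM25]).** An instance $\mathcal I=((X,d),k,\mathcal H,b)$ contains a historical $k$-clustering $\mathcal H=(H,\ell_H)$ and an integer $b\ge0$. A $k$-clustering $\mathcal C$ is *feasible* if $\Delta(\mathcal H,\mathcal C)\le b$. The goal is to find a feasible clustering of minimum cost, and this cost is denoted by $r^*_b$.

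**Definition 2.** For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-solution* is a $k$-clustering $\mathcal C$ of cost at most $\alpha r_b^*$ with $\Delta(\mathcal H,\mathcal C)\le\beta b$.

The proof of the following theorem is in Appendix A.

**Theorem 1.** *For every $\alpha<3$ the following hold.*

*(i) It is NP-hard to compute an $(\alpha,1+\delta)$-solution, where $\delta>0$ is an absolute constant.*

*(ii) Assuming the UGC, it is NP-hard to compute an $(\alpha,\beta)$-solution for every constant $\beta<2$.*

*Both statements hold even if all nonzero distances lie in $\{1,2,3\}$ and $\ell_H$ assigns every point to a nearest historical center.*

## 4 Algorithms

In this section we show that the factor drops from $3$ to $2$ as soon as $\beta$ reaches $2$. Section 4.1 rounds a linear program for a given radius, and Section 4.2 chooses the radius.

**Notation.** Let $\mathrm{Ball}(x,r)=\{x'\in X:d(x,x')\le r\}$. For a vector $y$ and a set $T$, let $y(T)=\sum_{x\in T}y_x$. The procedure $\mathrm{Carve}(X',\rho)$ repeatedly selects a point $s\in X'$ and removes $\mathrm{Ball}(s,\rho)$ from $X'$, until $X'$ is empty. The selected points are pairwise more than $\rho$ apart, and every input point is within $\rho$ of one of them.

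### 4.1 A $2$-approximation with twice the budget

**Theorem 2.** *There is a deterministic polynomial-time algorithm that computes a $(2,2)$-solution for label-consistent $k$-center.*

Running this algorithm with budget $\lfloor b/2\rfloor$ and that of [GGM25] with budget $b$, and keeping the better result, gives the following.

**Corollary 1.** *A feasible clustering of cost at most $\min\{3r^*_b,\ 2r^*_{\lfloor b/2\rfloor}\}$ can be computed in polynomial time.*

Theorems 1 and 2, together with the $3$-approximation and the lower bound of $2$ in [GGM25], give a complete classification.

**Corollary 2.** *Assume the UGC and $\mathbf P\neq\mathbf{NP}$. For constants $\alpha,\beta\ge1$, an $(\alpha,\beta)$-solution can be computed in polynomial time if and only if $\alpha\ge3$ or $\min\{\alpha,\beta\}\ge2$.*

#### 4.1.1 Overview of the MergeAndCarve algorithm

Fix a radius $r$. The *weight* of $h\in H$ is
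$$w(h)=|\{x\in\mathrm{Ball}(h,r):\ell_H(x)=h\}|.$$
Let $\mathrm{LP}(r)$ be the following system in the variables $y\in[0,1]^X$:
$$y(X)\le k,\qquad y(\mathrm{Ball}(x,r))\ge1\quad(x\in X),\qquad \sum_{h\in H}w(h)y_h\ge n-b .$$
With $z_h=1-y_h$, the last constraint reads
$$\big(n-w(H)\big)+\sum_{h\in H}w(h)z_h\le b. \tag{1}$$

Algorithm 1 rounds a solution $y$ in three phases.

**(i) Threshold phase.** As in the rounding of vertex cover [Hoc82], we discard the historical centers with $y_h\le1/2$. Keeping all the others may leave too few centers for the rest of the points.

**(ii) Merge phase.** We scan the remaining historical centers from light to heavy and save centers in two ways. A center within distance $r$ of a retained center can be dropped. Two centers whose $r$-balls meet can be replaced by one point of the intersection. A potential $\sigma$ tells us when enough has been saved, and stopping at that moment bounds the lost weight.

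**(iii) End phase.** We cover the remaining points with Carve and assign the labels.

> **Algorithm 1: MergeAndCarve**
>
> **Input:** an instance $\mathcal I$, a radius $r$, and a solution $y$ of $\mathrm{LP}(r)$.
>
> 1. Let $U=\{h\in H:y_h>1/2\}=\{h_1,\dots,h_m\}$, where $w(h_1)\le\dots\le w(h_m)$.
> 2. Let $U_1$ be the set of $h\in U$ for which $\mathrm{Ball}(h,r)$ contains another point of $U$. Color $U_1$ with two colors so that each of its points is within distance $r$ of a point of the other color.
> 3. Set $I,Q,P\gets\emptyset$ and $j\gets0$.
> 4. While $\sigma:=|Q|/2-z(U\setminus I)\le-1$, increase $j$ by one and apply the first rule that fits.
>    - (a) If $h_j\in U_1$, add $h_j$ to $Q$.
>    - (b) If $\mathrm{Ball}(h_j,r)$ meets $\mathrm{Ball}(h,r)$ for some $h\in I$, move one such $h$ from $I$ to $Q$, add $h_j$ to $Q$, and add one point of the intersection to $P$.
>    - (c) Otherwise, add $h_j$ to $I$.
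> 5. Let $R$ be the larger color class of $Q\cap U_1$. Set $A\gets P\cup\big(U\setminus(R\cup(Q\setminus U_1))\big)$.
> 6. Set $S\gets\mathrm{Carve}(\{x:d(x,A)>2r\},2r)$. Extend $A\cup S$ arbitrarily to a set $C$ of $k$ points.
> 7. For each $x\in X$, keep the label $\ell_H(x)$ if $\ell_H(x)\in C$ and $d(x,\ell_H(x))\le r$. Otherwise assign $x$ to a nearest point of $C$.

The coloring in Step 2 exists by an observation of Ore [Ore62]. The graph that joins points of $U_1$ at distance at most $r$ has no isolated vertex, so it suffices to $2$-color a spanning tree of each component.

#### 4.1.2 Analysis

**Theorem 3.** *Given a solution of $\mathrm{LP}(r)$, Algorithm 1 returns in polynomial time a $k$-clustering $\mathcal C$ of cost at most $2r$ with $\Delta(\mathcal H,\mathcal C)\le2b$.*

We first control the potential, then the number of centers, and then the lost weight.

**Lemma 1.** *The loop stops with $j\le m$ and $\sigma>-1$. If $j\ge1$ at that time, then also $\sigma\le0$.*

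*Proof.* After $j$ iterations, $I$ and $Q$ partition $\{h_1,\dots,h_j\}$. Hence
$$\sigma=\sum_{h\in Q}\Big(\frac12-z_h\Big)-\sum_{i>j}z_{h_i}. \tag{2}$$
Since $z_h<1/2$ on $U$, this is nonnegative for $j=m$, so the loop stops by then. Rules (a), (b) and (c) increase $\sigma$ by $1/2$, $1-z_h$ and $z_{h_j}$, respectively. Each increase is at most $1$, and $\sigma\le-1$ held before the last iteration. ∎

From now on, $j,I,Q,P$ and $\sigma$ denote the final values.

**Lemma 2.** $|A|+|S|\le k$.

*Proof.* We have $|R|\ge|Q\cap U_1|/2$ and $|P|\le|Q\setminus U_1|/2$. Therefore $|A|\le|U|-|Q|/2$.

Let $B=\bigcup_{a\in A}\mathrm{Ball}(a,r)$. We claim that $U\subseteq B$. A point of $R$ is within distance $r$ of a point of $U_1$ of the other color, and that point lies in $A$. A point of $Q\setminus U_1$ is within distance $r$ of $P$. All other points of $U$ lie in $A$.

Next, $I\subseteq A$, and rule (b) keeps the $r$-balls around the points of $I$ pairwise disjoint. As $I\cap U_1=\emptyset$, these balls contain no point of $U\setminus I$. Thus
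$$y(B)\ge\sum_{h\in I}y(\mathrm{Ball}(h,r))+y(U\setminus I)\ge|U|-z(U\setminus I)\ge|A|+\sigma>|A|-1 .$$

The points of $S$ are more than $2r$ away from each other and from $A$. So their $r$-balls are disjoint from each other and from $B$. It follows that
$$k\ge y(B)+|S|>|A|+|S|-1.$$
Since $k$, $|A|$ and $|S|$ are integers, the lemma follows. ∎

**Lemma 3.** $w(H\setminus A)\le2\sum_{h\in H}w(h)z_h$.

*Proof.* We have $H\setminus A\subseteq(H\setminus U)\cup Q$, and $w(h)\le2w(h)z_h$ for $h\in H\setminus U$. It remains to show that $w(Q)\le2\sum_{h\in U}w(h)z_h$.

If $j=0$, then $Q$ is empty. Otherwise $\sigma\le0$ by Lemma 1. Using (2), the order of the weights, and $1-2z_h>0$ on $Q$, we get
$$\sum_{h\in Q}w(h)(1-2z_h)\le w(h_j)\sum_{h\in Q}(1-2z_h)\le2w(h_j)\sum_{i>j}z_{h_i}\le2\sum_{i>j}w(h_i)z_{h_i}.$$
Now add $2\sum_{h\in Q}w(h)z_h$ to both sides and use $Q\subseteq\{h_1,\dots,h_j\}$. ∎

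*Proof of Theorem 3.* By Lemma 2, Step 6 is well defined, and all steps take polynomial time. Every point is within $2r$ of $A\cup S$, so Step 7 gives cost at most $2r$. At least $w(H\cap A)$ points keep their labels. By Lemma 3, inequality (1), and $n\ge w(H)$,
$$\Delta(\mathcal H,\mathcal C)\le\big(n-w(H)\big)+w(H\setminus A)\le\big(n-w(H)\big)+2\sum_{h\in H}w(h)z_h\le2b. \qquad ∎$$

### 4.2 Choosing the radius

*Proof of Theorem 2.* Let $C^*$ be the center set of an optimal solution. A point that keeps its label in this solution is within $r_b^*$ of its historical center, and that center lies in $C^*$. Hence the indicator vector of $C^*$ satisfies $\mathrm{LP}(r_b^*)$.

Balls and weights grow with $r$, so feasibility of $\mathrm{LP}(r)$ is monotone in $r$. By binary search, $O(\log n)$ linear programs suffice to find the smallest $r\in\{d(x,x'):x,x'\in X\}$ for which $\mathrm{LP}(r)$ is feasible. Then $r\le r_b^*$, and we apply Theorem 3. ∎

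The proof does not use integrality of the weights. It therefore also applies when each point has its own nonnegative relabeling price: replace $w(h)$ and $n$ by the corresponding total prices.

## 5 Conclusion and future work

The optimal polynomial-time factor for label-consistent $k$-center is $3$. Under the UGC it stays $3$ for every budget multiplier below $2$, and it drops to $2$ when the budget is doubled. It would be useful to have a $(2,2)$-algorithm that avoids linear programming, and to determine the corresponding trade-offs for $k$-median and $k$-means.

## A Omitted proofs

The notation of Section 4 is not used here. All small constants are rational. Whenever we use several NP-hard gap problems together, we reduce one SAT formula to all of them. The resulting instances are then either all YES instances or all NO instances.

### A.1 From graphs to clustering instances

In a graph $\Gamma$, let $N[C]$ be the closed neighborhood of a vertex set $C$. The set $C$ is *dominating* if $N[C]=V(\Gamma)$, and *$2$-dominating* if $N[N[C]]=V(\Gamma)$. We will use the following observation:

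$$\text{if } C \text{ is 2-dominating, then every non-isolated vertex has a neighbor in } N[C]. \tag{3}$$

This is immediate for each of the three possible distances $0,1,2$ from the vertex to $C$.

**Lemma 4.** *Fix $\epsilon>0$. Suppose we are given a graph $\Gamma$, a set $W$ of $M\ge1$ marked vertices, an integer $1\le K\le|V(\Gamma)|$, and a rational $\lambda\in[0,1]$. In polynomial time one can build an instance, of the restricted form in Theorem 1, with the following properties.*

*(a) If $\Gamma$ has a dominating set $C$ with $|C|\le K$ and $|W\setminus C|\le\lambda M$, then $r_b^*\le1$.*

*(b) If some $k$-clustering has cost below $3$ and changes at most $\beta b$ labels, then $\Gamma$ has a $2$-dominating set $C$ with $|C|\le K$ and $|W\setminus C|\le\beta(\lambda+\epsilon)M$.*

*Proof.* Let $k=\max\{K,M\}$. Add $k-K$ isolated vertices, and let $n_0$ be the resulting number of vertices. Give each $h\in W$ a set of $L=\lceil n_0/\epsilon\rceil$ *twins*, by expanding $h$ into a clique of $L+1$ vertices with identical closed neighborhoods. The metric is the graph distance truncated at $3$.

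Let $H$ consist of $W$ and $k-M$ other vertices of $\Gamma$. Label the twins of $h$ with $h$, and every other point with a nearest point of $H$. Set $b=\lfloor(\lambda+\epsilon)LM\rfloor$.

(a) Open $C$ and the added isolated vertices, and pad to $k$ centers. The twins of vertices in $C\cap W$ keep their labels, and all other points go to a nearest center. The cost is at most $1$. The number of changes is at most $\lambda LM+n_0\le(\lambda+\epsilon)LM$, and hence at most $b$.

(b) Each added isolated vertex must be a center. Map each of the other $K$ centers to its original vertex in $\Gamma$. This gives a $2$-dominating set $C$ with $|C|\le K$. If $h\in W\setminus C$, then $h$ is not a center, so all its twins changed their labels. Thus $L|W\setminus C|\le\beta b$. ∎

Under the hypothesis of (a), an $(\alpha,\beta)$-solution with $\alpha<3$ is a clustering as in (b), and this can be checked in polynomial time. To prove Theorem 1, it therefore suffices to construct marked graphs for which the hypothesis of (a) holds in the YES case and the conclusion of (b) fails in the NO case.

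### A.2 Proof of Theorem 1(i)

We use two known gap problems.

**Fact 1 [PY91, ALM+98].** There is $c\in(0,1)$ for which the following is NP-hard. Given a graph $G=(V,E)$ and a positive integer $t\le(1-c)|V|$, distinguish between domination number at most $t$ (YES) and at least $t+c|V|$ (NO).

This is the gap form of the APX-hardness of dominating set in bounded-degree graphs, where the optimum is $\Omega(|V|)$.

**Fact 2 [DGKR05].** For every $\eta>0$ there is an integer $q$ for which the following is NP-hard. Given a hypergraph on a set $Z$ with nonempty edges of size at most $q$, distinguish between vertex cover number at most $\eta|Z|$ (YES) and at least $(1-\eta)|Z|$ (NO).

The vertex weights in [DGKR05] are removed by the usual duplication of vertices.

**Construction.** Take $\eta=c/4$, $\xi=c/(4q)$ and $\delta=\epsilon=\xi/3$. The marked set is $W=V\times Z$, and each $V\times\{z\}$ carries a copy of $G$. For each $v\in V$ and each hyperedge $F$, add a *test* vertex adjacent to $\{v\}\times F$. Set
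$$K=t|Z|+\lfloor\eta M\rfloor\le M,\qquad \lambda=1-K/M.$$

**YES case.** Let $D$ be a minimum dominating set of $G$, and let $S$ be a minimum vertex cover of the hypergraph. Then $(D\times Z)\cup(V\times S)$ dominates $\Gamma$ and has size at most $K$. Pad it to exactly $K$ marked vertices. It now omits exactly $\lambda M$ marked vertices.

**NO case.** Suppose that $C$ is $2$-dominating, $|C|\le K$, and
$$|W\setminus C|\le(1+\delta)(\lambda+\epsilon)M\le(\lambda+\xi)M.$$
Then $|C\cap W|\ge K-\xi M$, so $C$ contains at most $\xi M$ tests.

By (3), the set $\{z:(v,z)\in N[C]\}$ is a vertex cover for every $v$. Hence $|W\setminus N[C]|\le\eta M$. The tests in $C$ have at most $q\xi M$ neighbors, so $C\cap W$ dominates all but $(\eta+q\xi)M$ marked vertices. Adding those vertices gives a dominating set of the $|Z|$ disjoint copies of $G$, of size at most
$$t|Z|+(2\eta+q\xi)M<(t+c|V|)\,|Z|.$$
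This contradicts the NO case of Fact 1. ∎

### A.3 Proof of Theorem 1(ii)

We again use two gap problems. The second is established in Appendix A.4.

**Fact 3 [BK10].** Assume the UGC. For every integer $s\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases for an $s$-uniform hypergraph on a set $Z$.

- YES: there are $s$ disjoint *classes* in $Z$, each of size at least $(1-\eta)|Z|/s$, such that every edge has at most one vertex in each class.
- NO: every vertex cover has size at least $(1-\eta)|Z|$.

**Lemma 5.** *Assume the UGC. For every $\epsilon>0$ there is $D$ such that it is NP-hard to distinguish the following cases for a loopless multigraph $G=(V,E)$, given with a partition of $E$ into perfect matchings $E_j$, $j\in\mathbb Z_D$.*

- *YES: $G-V_*$ is bipartite for some $V_*\subseteq V$ with $|V_*|\le\epsilon|V|$.*
- *NO: every independent set has size at most $\epsilon|V|$.*

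**Overview.** Test vertices will force a $2$-dominating set to dominate almost all of a certain mass. Each vertex dominates at most about one unit of mass, and $K$ barely exceeds the total mass. The neighborhoods of the chosen vertices must therefore be almost disjoint. Marked vertices that correspond to an edge of $G$ have overlapping neighborhoods, so few of them can be chosen in the NO case. In the YES case almost half of them can be chosen. Substitute vertices $u_{v,j}$ handle the exceptional set $V_*$ without any additional centers.

**Parameters.** Given $\beta<2$, fix $\epsilon>0$ with $\beta(1/2+2\epsilon)\le1-2\epsilon$. Take $G$ and $D$ from Lemma 5, and set
$$m=\lceil40/\epsilon\rceil,\qquad p=Dm,\qquad q=p^2,\qquad\eta=1/q^2,\qquad N=D|V|.$$
By taking disjoint copies of $G$, we may assume $N\ge p$. From Fact 3 with parameter $\eta$, take a graph on a set $Y$ and a $2q$-uniform hypergraph on a set $Z$. Below, the index $a$ ranges over $\{0,\dots,q-1\}$.

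**The block.** A block has three kinds of vertices.

- For each $(v,j)\in V\times\mathbb Z_D$ there is a *cell*. It is a clique on the vertices $h_{v,j}$, $u_{v,j}$, and $f_{v,j,a}$ for $p\le a<q$.
- For each edge $e=vv'\in E_j$ and each $a<p$ there are two *bridges*. The bridge $c_{e,a}$ is adjacent to $h_{v,j+a}$, $h_{v',j+a}$, $u_{v,j}$ and $u_{v',j}$. The bridge $c'_{e,a}$ is adjacent to all $f$-vertices of the cells $(v,j)$ and $(v',j)$.
- The $pN$ bridges are split into $\lceil pN/(2q)\rceil\le N/p$ groups of size at most $2q$. Each group has one *connector*, adjacent to all its members.

The $f$-vertices and the bridges are called *light*. A block has $(q-p)N+pN=qN$ light vertices, and at most $2qN$ vertices in total.

**The graph $\Gamma$.** Take one block for each $(y,z)\in Y\times Z$, and write $(x,y,z)$ for the copy of the vertex $x$ in that block. Add one *hub* adjacent to all connectors. Then add two types of *tests*.

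1. For each light vertex $x$, each $y\in Y$ and each hyperedge $F\subseteq Z$, add a test adjacent to $\{(x,y,z):z\in F\}$.
2. For each $v\in V$, $z\in Z$ and $i,j\in\mathbb Z_D$, and any edges $F,F'$ of the graph on $Y$ (possibly equal), add a test adjacent to
$$\{(h_{v,i},y,z):y\in F\}\cup\{(u_{v,j},y,z):y\in F'\}.$$

The marked set $W$ consists of all copies of $h$-vertices, so $M=N|Y||Z|$. Set $K=\lfloor(1+7/q)M\rfloor$ and $\lambda=1/2+\epsilon$. The construction takes polynomial time.

**Claim 6.** *In the YES case, $\Gamma$ has a dominating set $C$ with $|C|\le K$ and $|W\setminus C|\le\lambda M$.*

*Proof.* Let $t_{v,j}=h_{v,j}$ if $v\notin V_*$, and $t_{v,j}=u_{v,j}$ if $v\in V_*$. Choose bits $\chi(v,j)$ such that

- $\chi(v,j)$ does not depend on $j$ when $v\notin V_*$, and
- $\chi(v,j)\ne\chi(v',j)$ for every edge $vv'\in E_j$.

To do so, start from a proper $2$-coloring of $G-V_*$. Each pair $(v,j)$ belongs to exactly one edge, so the remaining bits can be set edge by edge.

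*Patterns.* For each $s\in\{0,1\}$ and each $a$, define a set $P(s,a)$ of $N$ block vertices.

- For $a\ge p$, the set $P(s,a)$ contains one vertex of each cell $(v,j)$. This vertex is $t_{v,j}$ if $\chi(v,j)=s$, and $f_{v,j,a}$ otherwise.
- For $a<p$, the set $P(0,a)$ consists of all $t_{v,j}$, and $P(1,a)=\{c_{e,a},c'_{e,a}:e\in E\}$.

The patterns have four properties.

- (P1) Every light vertex lies in some pattern.
- (P2) For every $a$, each $t_{v,j}$ lies in $P(0,a)$ or in $P(1,a)$.
- (P3) Every pattern dominates all cells.
- (P4) For $a\ge p$, the pattern $P(s,a)$ dominates all bridges.

Properties (P1) and (P2) hold by definition. Property (P3) needs an argument only for $P(1,a)$ with $a<p$. Let $e(v,j)$ be the edge of $E_j$ at $v$. Then $h_{v,j}$ is adjacent to $c_{e(v,j-a),a}$, the vertex $u_{v,j}$ is adjacent to $c_{e(v,j),a}$, and the $f$-vertices of the cell are adjacent to $c'_{e(v,j),a}$.

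For (P4), let $a'<p$ and $e=vv'\in E_j$, with the endpoints named so that $\chi(v,j)=s$. The bridge $c_{e,a'}$ is dominated by $u_{v,j}$ if $v\in V_*$. Otherwise $\chi(v,j+a')=s$, and it is dominated by $h_{v,j+a'}$. The bridge $c'_{e,a'}$ is dominated by $f_{v',j,a}$.

*The set $C$.* Name the classes of $Y$ as $Y_0,Y_1$, and those of $Z$ as $Z_{s',a}$ with $s'\in\{0,1\}$ and $0\le a<q$. A block $(y,z)$ is *bad* if $y$ or $z$ lies in no class. The set $C$ contains the hub and all vertices of all bad blocks. From a block with $y\in Y_s$ and $z\in Z_{s',a}$, it contains $P(s\oplus s',a)$, and also all connectors if $a<p$.

*Domination.* The hub dominates the connectors. The cells and bridges are dominated by (P3), (P4) and the chosen connectors. A test with a neighbor in a bad block is dominated as well.

For any other test, each defining edge has exactly one vertex in every class. Along a test of type 1 all $2q$ patterns therefore occur, and (P1) applies. For a test of type 2 with $z\in Z_{s',a}$, both $P(0,a)$ and $P(1,a)$ occur along $F$ and along $F'$. By (P2), the test has a chosen $h$-neighbor if $v\notin V_*$, and a chosen $u$-neighbor if $v\in V_*$.

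*Size.* The contributions to $|C|$ are as follows.

- The patterns contribute at most $M$.
- The classes with $a<p$ hold at most a fraction $p/q+\eta\le2/p$ of $Z$. So the connectors contribute at most $(2/p)(M/p)=2M/q$.
- At most a fraction $2\eta$ of the blocks are bad. They contribute at most $4\eta qM=4M/q$.
- The hub contributes $1\le M/q$, since $|Z|\ge2q$.

Hence $|C|\le K$.

Finally, fix $v\notin V_*$, $j$ and $z$. By (P2), or because the blocks are bad, $C$ contains $(h_{v,j},y,z)$ for all $y$ in at least one class of $Y$. Thus
$$|C\cap W|\ge(1-\epsilon)(1-\eta)M/2\ge(1/2-\epsilon)M. \qquad ∎$$

**Claim 7.** *In the NO case, every $2$-dominating set $C$ with $|C|\le K$ satisfies $|C\cap W|<2\epsilon M$.*

*Proof.* Let $T=N[C]$. By (3), every test has a neighbor in $T$. The tests of type 1 show that $\{z:(x,y,z)\in T\}$ is a vertex cover of the hypergraph, for every light $x$ and every $y$.

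For each $(v,z)$, at least one of the following holds.

- For all $i$, the set $\{y:(h_{v,i},y,z)\in T\}$ is a vertex cover of the graph on $Y$.
- For all $j$, the set $\{y:(u_{v,j},y,z)\in T\}$ is a vertex cover of the graph on $Y$.

Indeed, if both fail, the two uncovered edges define a test of type 2 with no neighbor in $T$. If the first statement holds, call the vertices $(h_{v,i},y,z)$, for all $i$ and $y$, *active*. Otherwise call the vertices $(u_{v,j},y,z)$, for all $j$ and $y$, active.

*The mass.* Let $\mu$ give mass $1/2$ to each active vertex, $1/(2q)$ to each copy of a light vertex, and $0$ to all other vertices. The active and the light vertices each have total mass $M/2$. The vertex covers found above contain at least a fraction $1-\eta$ of their ground sets, so
$$\mu(T)\ge(1-\eta)M. \tag{4}$$

Every closed neighborhood has mass at most $1+1/(2q)$, as the following table shows.

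| Vertex | Active vertices in its closed neighborhood | Light vertices in its closed neighborhood |
|---|---|---|
| cell vertex | $1$ | $q-p$ in the cell, and $p$ bridges |
| $c_{e,a}$ | $2$, one for each endpoint of $e$ | $1$ |
| $c'_{e,a}$ | $0$ | $2(q-p)+1$ |
| connector, or test of type 1 | $0$ | at most $2q$ |
| test of type 2 | $2$ | $0$ |
| hub | $0$ | $0$ |

*The overlap.* Suppose that $|C\cap W|\ge2\epsilon M$. For each $(i,y,z)$, take a maximal matching in the subgraph of $G$ induced by $\{v:(h_{v,i},y,z)\in C\}$. The unmatched vertices are independent, so there are at most $\epsilon|V|$ of them. Summing over $(i,y,z)$, we obtain at least $\epsilon M/2$ disjoint pairs of vertices of $C$.

Consider a pair with index $i$ that is matched along $e\in E_j$. Both its vertices are adjacent to the bridge $c_{e,a}$ of their block whenever $a\equiv i-j\pmod D$. There are $m$ such values $a<p$, so the two neighborhoods share mass at least $m/(2q)$. Using $q\ge7$ and $\epsilon m\ge40$, we get
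$$\mu(T)\le\Big(1+\frac1{2q}\Big)K-\frac{\epsilon M}{2}\cdot\frac m{2q}\le\Big(1+\frac8q-\frac{10}q\Big)M<(1-\eta)M.$$
This contradicts (4). ∎

In the NO case, Claim 7 gives $|W\setminus C|>(1-2\epsilon)M\ge\beta(\lambda+\epsilon)M$ for every $2$-dominating set $C$ of size at most $K$. Together with Claim 6 and Lemma 4, this proves Theorem 1(ii). ∎

### A.4 Proof of Lemma 5

We follow the almost-coloring reduction of [DMR09], using a long odd cycle in place of the triangle and expanders to bound the degree. Three known facts are needed.

**Fact 4 [KR08, Section 3].** Assume the UGC. For all $\zeta,\gamma>0$ there are constants $R$ and $D_0$ for which the following is NP-hard. The input is a bipartite multigraph with sides $A$ and $B$, in which every vertex of $A$ has degree $D_0$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $\Lambda:A\cup B\to[R]$ satisfies $e=(a,v)$ if $\pi_e(\Lambda(a))=\Lambda(v)$. One must distinguish the following cases.

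- YES: under some labeling, at least a fraction $1-\zeta$ of the vertices of $A$ have all their edges satisfied.
- NO: no labeling satisfies more than a fraction $\gamma$ of the edges.

**Fact 5 [DMR09, Theorem 3.1 of the arXiv version].** For every odd $t\ge3$ and every $\kappa>0$ there is an integer $L$ with the following property. For every $R$, each set $S\subseteq\mathbb Z_t^R$ has a list $J(S)\subseteq[R]$ of size at most $L$, and the lists commute with permutations of the coordinates. If $S$ and $S'$ have density at least $\kappa$, and no $x\in S$ and $x'\in S'$ satisfy $x_i-x'_i\in\{\pm1\}$ for all $i$, then $J(S)\cap J(S')\neq\emptyset$.

This is the cited theorem applied to the random walk on the $t$-cycle, whose nontrivial eigenvalues have modulus below $1$. The list $J(S)$ consists of the coordinates of large low-degree influence.

**Fact 6 (see [HLW06]).** For every $\theta>0$, one can construct in polynomial time, on any number $n$ of vertices, a graph of maximum degree $O_\theta(1)$ in which any two disjoint sets of size at least $\theta n$ are joined by an edge.

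Such a graph is obtained as an induced subgraph of a constant power of an explicit expander on between $n$ and $4n$ vertices.

**Construction.** Assume $\epsilon<1$ and let $\kappa=\epsilon/3$. Fix an odd $t\ge1/\kappa$, take $L$ from Fact 5, and set $\theta=\kappa4^{-L-1}$. Apply Fact 4 with $\zeta=\kappa$ and $\gamma<\kappa/(4L^2)$.

For each $v\in B$, place the graph of Fact 6 on the set of edges at $v$, and call its adjacent pairs *linked*. The graph $G_0$ has vertex set $A\times\mathbb Z_t^R$. For linked edges $e=(a,v)$ and $e'=(a',v)$, join $(a,x)$ to $(a',x')$ whenever
$$x_{\pi_e^{-1}(i)}-x'_{\pi_{e'}^{-1}(i)}\in\{\pm1\}\qquad\text{for all } i\in[R].$$
This graph has bounded degree, but it may have loops.

**YES case.** Delete $(a,x)$ if $a$ has an unsatisfied edge or if $x_{\Lambda(a)}=0$. This removes at most a fraction $2\kappa$ of the vertices. On the remaining graph, $(a,x)\mapsto x_{\Lambda(a)}$ is a homomorphism to the path $1,\dots,t-1$. So the remaining graph is loopless and bipartite.

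**NO case.** Suppose that a vertex set $I$ of density at least $2\kappa$ spans no edge and no loop. Call $a\in A$ *heavy* if $I_a=\{x:(a,x)\in I\}$ has density at least $\kappa$, and call the edges at such a vertex heavy too. At least a fraction $\kappa$ of all edges are heavy. Call $v\in B$ *rich* if at least a fraction $\kappa/2$ of its edges are heavy. The heavy edges at rich vertices then form at least a fraction $\kappa/2$ of all edges.

For heavy $a$, let $J_a=J(I_a)$, or an arbitrary singleton if this list is empty. Give each heavy edge $e$ at $a$ the list $\pi_e(J_a)$. By Fact 5, linked heavy edges have intersecting lists.

Consider a rich vertex $v$ with $n_v\ge1$ heavy edges. We claim that some label occurs in at least $n_v/(2L)$ of their lists. If not, at least $n_v^2/2$ ordered pairs of these edges have disjoint lists. Color the labels red or blue independently and uniformly. The expected number of pairs with an all-red first list and an all-blue second list is at least $4^{-L}n_v^2/2$. For some coloring, the all-red edges and the all-blue edges therefore each number at least $4^{-L}n_v/2\ge\theta\deg(v)$. By Fact 6, an all-red edge is linked to an all-blue edge. Their lists are disjoint, which is a contradiction.

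Give each rich vertex such a frequent label, and give each heavy $a$ a uniformly random label from $J_a$. In expectation, this satisfies at least a fraction
$$\frac\kappa2\cdot\frac1{2L}\cdot\frac1L>\gamma$$
of the edges. This contradicts the NO case of Fact 4, so no such set $I$ exists.

**Removing loops and making the graph regular.** Replace each vertex of $G_0$ by $t$ copies. Replace each edge or loop by all edges between distinct copies of its endpoints. The YES property is preserved. An independent set contains at most one copy of each looped vertex, so in the NO case its density is at most $2\kappa+1/t\le\epsilon$.

The resulting graph has bounded degree, so a greedy procedure properly colors its edges with a constant number $D$ of colors. Take two copies of this graph. Whenever a vertex has no edge of color $j$, join its two copies by an edge of color $j$. Each color class is now a perfect matching, and the largest density of an independent set has not increased. In the YES case, delete the same vertices from both copies and give the two copies opposite $2$-colorings. This proves Lemma 5. ∎
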